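# Limits of Learning from Demonstrations by Penalized Bellman Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Policy Iteration with Demonstration (APID) and its successors add a convex loss on expert actions to a Bellman loss. We show that, in the worst case, this design does no better than discarding one of the two datasets. We consider tabular MDPs with $S$ states, at most two actions per state and a fixed discount factor in $[0.9,1)$. The data are $n\gtrsim S\log S$ nearly uniformly sampled transitions and $m\gtrsim S$ demonstrated actions, each wrong with probability at most $1/4$. The transitions alone give policy loss $O(\sqrt{S/n})$, and the demonstrations alone give $O(S/m)$. We construct one MDP on which all solutions, for every even convex Bellman loss with a unique minimum and every nonincreasing convex demonstration loss, incur at least a constant times the **minimum** of these rates. The bound holds in expectation, for any fixed positive level of state-dependent expert noise, even if an oracle tunes the method after seeing the data. For APID with its original unit margin, it holds with a perfect expert. In contrast, the minimax rate is the **product** of the two rates, and it is attained by using the demonstrations only in the final greedy step.

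## 1 Introduction

A learner that has both trial-and-error data and a few imperfect demonstrations should do better than a learner that has only one of them. Kim, Farahmand, Pineau and Precup [1] designed APID for this situation. Its policy evaluation step minimizes a regularized Bellman error plus a hinge loss that favours the demonstrated actions. The same design underlies Reinforcement Learning with Expert Demonstrations (RLED) [2] and Deep Q-learning from Demonstrations (DQfD) [3].

In the experiments of [1], APID beats both pure reinforcement learning (RL) and supervised imitation. The theorem of [1] shows no such gain: it bounds the Bellman error of one evaluation step, and the demonstrations only add terms to the bound. It is natural to hope that a sharper analysis, better tuning or a better convex loss would establish the gain.

Our main result shows that none of these can do so at the level of worst-case rates. Consider tabular problems with well-spread transition data and a noisy expert, with sample sizes at which each dataset alone guarantees a loss of order $\epsilon$. Then the best tuned method of this design still has worst-case loss of order $\epsilon$, although order $\epsilon^2$ is attainable.

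The obstruction is bootstrapping. A convex penalty that is strong enough to correct sampling errors also biases the values. The Bellman equation accumulates this bias and carries it to states where the penalty is too weak to resist it.

We also prove matching upper bounds. For a perfect expert and hinge losses, they determine the best possible rate as a function of the margin, up to a factor $\sqrt{\log S}$ for very small margins.

## 2 Algorithms

We consider a finite discounted MDP with at most $S$ states and rewards in $[-1,1]$. Each state has one or two actions, and a state with two is a *decision state*. A transition may end the episode, after which the value is zero. Let $\mu$ be the initial distribution and $\pi^*$ a deterministic optimal policy. The loss of a policy is
$$L(\pi)=\sum_x\mu(x)\big(V^*(x)-V^\pi(x)\big).$$
The data are transitions $\mathcal D_{\rm RL}=\{(Z_i,R_i,X_i')\}_{i=1}^n$, where $Z_i$ is a state-action pair, and demonstrations $\mathcal D_{\rm E}=\{(X_j,A_j)\}_{j=1}^m$. Let $N(z)$ and $M(z)$ count the occurrences of the pair $z$ in the two datasets.

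**Penalized Bellman error.** Let $\ell:\mathbb R\to\mathbb R$ be convex and even, with $\ell(t)>\ell(0)=0$ for $t\ne0$. Let $\varphi:\mathbb R\to\mathbb R$ be convex and nonincreasing, and let $\lambda,\lambda_h\ge0$. For tables $Q$ and $h$, define
$$\Psi(Q,h)=\sum_zN(z)\,\ell\big(Q(z)-h(z)\big)+\lambda\sum_zQ(z)^2+\sum_j\varphi\big(Q(X_j,A_j)-Q(X_j,\bar A_j)\big).\tag{1}$$
The last sum runs over demonstrations at decision states, and $\bar A_j$ is the action not demonstrated. The regularized Bellman target is
$$h_Q(z)=\frac1{N(z)+\lambda_h}\sum_{i:Z_i=z}\big(R_i+\gamma V_Q(X_i')\big),$$
with $h_Q(z)=0$ if $N(z)=0$. We allow two kinds of solution.

- A *coupled solution* minimizes $Q\mapsto\Psi(Q,h_Q)$. Here either $V_Q(x)=Q(x,\pi(x))$ for an arbitrary policy $\pi$, or $V_Q(x)=\max_aQ(x,a)$.
- A *frozen solution* is a table $Q$ that minimizes $Q'\mapsto\Psi(Q',h_Q)$, with $V_Q(x)=\max_aQ(x,a)$.

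The output policy is greedy for $Q$, with ties broken uniformly at random.

Every APID iterate with indicator features (problem (4) of [1]) is a coupled solution, with $\ell(t)=t^2$ and $\varphi$ a multiple of $[1-t]_+$. In that notation, a one-action state is a state whose actions are identical and share a feature. RLED uses the maximum in $V_Q$, for example with $\ell(t)=|t|$. Frozen solutions include the fixed points of tabular one-step DQfD with uniform replay and reward-free demonstrations. Cross-entropy is also an admissible $\varphi$.

For a class $\Phi$ of demonstration losses, let $L_\Phi$ be the smallest loss of an output policy. The minimum ranges over both kinds of solution, all $\varphi\in\Phi$, and all $\ell,\lambda,\lambda_h,\pi$. It is taken **after** the data are drawn and with knowledge of the true MDP. A lower bound on $L_\Phi$ therefore applies to APID under every initialization, parameter schedule, stopping rule and model selection method.

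**Proposed alternative.** Let $\hat Q$ be the optimal action-value function of the empirical MDP, in which unvisited pairs terminate with reward zero. Set
$$\hat\pi(x)\in\operatorname*{argmax}_a\big\{\hat Q(x,a)+\tau M(x,a)\big\},\qquad\tau=\sqrt{S/n}.\tag{2}$$
Here the demonstrations never enter a Bellman backup.

## 3 Theoretical Analysis

Fix $\gamma\in[0.9,1)$ and a noise level $\eta\in(0,1/4]$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and $\eta$.

**Assumption A1 (Transitions)** The transitions are i.i.d., with $Z_i\sim\nu_{\rm RL}$ and $\nu_{\rm RL}(z)\ge1/(32S)$ for every pair $z$.

**Assumption A2 (Demonstrations)** The demonstrations are i.i.d. and independent of $\mathcal D_{\rm RL}$. Their states are drawn from $\nu_{\rm E}$, the normalized discounted occupancy of $\pi^*$ started from $\mu$. At a decision state $x$, the demonstrated action differs from $\pi^*(x)$ with probability $\eta(x)\le1/4$.

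**Assumption A3 (Sample Sizes)** We have $S\ge58$, $n\ge CS\log S$ and $m\ge CS$, for a large enough $C$.

These conditions favour the learner. There is no approximation error, every pair is covered, and the demonstrations fall where the optimal policy goes.

**Theorem 1.** *Let $S,n,m$ satisfy A3. In each case below there is an instance satisfying A1–A2, with deterministic transitions, for which the stated bound holds.*

*(a) (All convex losses.) The expert has $\eta(x)\in\{0,\eta\}$, the class $\Phi$ contains all convex nonincreasing functions, and*
$$\mathbb E L_\Phi\ge c\min\left\{\sqrt{\frac Sn},\ \frac Sm\right\}.$$

*(b) (Uniform noise.) The expert has $\eta(x)\equiv\eta$, the class $\Phi$ consists of all hinge losses $\alpha[\Delta-t]_+$ with $\alpha,\Delta\ge0$, and the same bound holds.*

*(c) (Perfect expert.) Given $\Delta_0\in(0,1]$, the expert has $\eta(x)\equiv0$, the class $\Phi$ consists of all hinge losses with $\Delta\ge\Delta_0$, and*
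$$\mathbb E L_\Phi\ge c\min\left\{\sqrt{\frac Sn},\ \Delta_0\frac Sm\right\}.$$

The next result shows what is attainable without the restriction to (1).

**Theorem 2.** *Under A1–A3, the policy (2) satisfies*
$$\mathbb EL(\hat\pi)\le C\sqrt{\frac Sn}\cdot\frac Sm.$$
*Every algorithm has expected loss at least $c\sqrt{S/n}\cdot S/m$ on some such instance with a perfect expert.*

The last result shows that Theorem 1 is tight.

**Theorem 3.** *Assume A1–A3, and let $\Phi$ contain $\alpha[\Delta_0-t]_+$ for some $\Delta_0\in(0,1]$ and all $\alpha\ge0$. Then $\mathbb EL_\Phi\le C\min\{\sqrt{S/n},\,S/m\}$. If the expert is perfect, then also*
$$\mathbb EL_\Phi\le C\Big(\Delta_0+\sqrt{S\log S/n}\Big)\frac Sm.$$

The proofs are in the supplementary material.

By Theorem 1(a), penalized Bellman error guarantees loss $\epsilon$ only if $n\gtrsim S/\epsilon^2$ or $m\gtrsim S/\epsilon$. Up to constants, one dataset must already suffice alone. Rule (2) needs only $nm^2\gtrsim S^3/\epsilon^2$, in addition to A3, and it does not need to know the noise rates.

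Case (b) has the type of noise used in the simulations of [1]. Case (c) with $\Delta_0=1$ covers APID as published. Some restriction on the margin is necessary in (c). By Theorem 3, a perfect expert and a margin of order $\sqrt{S/n}$ allow the product rate up to $\sqrt{\log S}$. By case (b), any fixed positive noise rate removes this possibility.

## 4 The Hard Instance

Set $\Delta_0=1$ in cases (a) and (b). We measure rewards and values in units of $\Delta_0$. This rescaling preserves the family (1), and in case (c) it makes every margin at least 1.

The MDP consists of $K=\lfloor S/58\rfloor$ disjoint identical blocks. A block has ten disconnected components: two isolated probes and eight lanes. Each component has a sign $\omega=\pm1$, and **its actual rewards are $\omega$ times those listed below**.

### 4.1 Probes and Lanes

A *probe* is a state that no transition enters. Its action *stop* terminates with reward $-\frac12+g$, and its action *go* has value $-\frac12$. A probe is either *rare*, with $g=\theta:=1/500$, or *frequent*, with $g=\varepsilon$ as defined in Section 4.2.

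The two isolated probes have $\omega=1$, and *go* terminates at both. One is rare, and *go* pays $-\frac12$. The other is frequent, and *go* pays $-\frac12\pm\frac1{2\Delta_0}$ with a fair random sign. All other rewards are deterministic.

A *lane* consists of states $x_0,\dots,x_5$ and a probe $y$.

- For $k\le4$, the action *next* leads from $x_k$ to $x_{k+1}$ with reward $-(1-\gamma)/2$. At $x_5$ it terminates with reward $-\frac12$.
- The action *go* leads from $y$ to $x_1$ with reward $-(1-\gamma)/2$.
- Some of the $x_k$ are *sources*. A source has a second action, *exit*, which terminates with reward $-0.3-\omega/4$.

In a lane of type C, only $x_0$ is a source. In a lane of type F, all six $x_k$ are sources. The two types defeat coupled and frozen solutions, respectively. A block has one lane for each choice of type, sign and kind of probe. It thus has 58 states, including 28 sources, five rare probes and five frequent probes. At each source *next* is optimal, with gap $\frac14-\frac\omega5\ge0.05$.

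### 4.2 Data Distributions

Call a pair *thin* if it is *go* at a probe or *next* at one of $x_1,\dots,x_5$. Call it *thick* otherwise. Give thin pairs weight 1 and thick pairs weight 16, and let $\nu_{\rm RL}$ be proportional to the weights. The total weight $w$ lies in $[S/2,32S]$, so A1 holds. Put
$$\bar N=\frac{2n}{3w},\qquad\varepsilon=\min\Big\{\frac18,\ \frac1{12\Delta_0\sqrt{\bar N}}\Big\},\qquad\zeta=\frac\eta2.$$

The distribution $\mu$ gives mass $1/m$ to each rare probe and $10^{-5}\zeta/K$ to each frequent probe. The sources share the rest equally, so each has mass at least $1/(56K)$.

The expert errs with probability $\eta_\omega$ in components of sign $\omega$. The pair $(\eta_+,\eta_-)$ is $(0,\eta)$ in case (a), $(\eta,\eta)$ in case (b), and $(0,0)$ in case (c).

The components impose incompatible requirements. To correct an unlucky reward sample at the isolated frequent probe, the penalty must be able to move values by some $D>\varepsilon$. For one of the two signs, it then biases the lanes by at least $3\min\{D,\theta\}$ as seen from their probes. A rare probe without demonstrations tolerates a bias of only $\theta$, and a frequent probe tolerates only $2D+\varepsilon$. One of them must fail.

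## 5 Discussion

The closest lower bounds come from classification. Long and Servedio [4] showed that label noise defeats convex potential boosters. Diakonikolas, Gouleakis and Tzamos [5] showed that a fixed convex surrogate cannot learn halfspaces under input-dependent noise. We borrow from these works the idea that a convex loss must react strongly to badly misclassified examples. Their failures depend on the linear model class (see [6]). Our class contains every table, and hinge minimization alone is consistent. The failure is created by the Bellman term, and one instance defeats all pairs of losses simultaneously.

Gao et al. [7] observed empirically that DQfD is sensitive to imperfect demonstrations. Dong et al. [8] show that cloning penalties on an actor make it suboptimal when the data contain suboptimal actions. Such a bias can be removed by letting the penalty vanish, so it does not limit a tuned method. We know of no earlier sample complexity lower bound for APID or its relatives that holds under optimal tuning.

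Theorem 2 serves as a benchmark, and its ingredients have precedents. Tiapkin et al. [9] proved that demonstrations can reduce RL sample complexity multiplicatively, using online exploration and regularization towards a cloned policy. Chemali and Lazaric [10] placed demonstrations in the policy improvement step. The linear bonus in (2) resembles the noise-robust loss of [11]. The rate $S/m$ and the use of states of mass $1/m$ come from [12].

Theorem 1 is a worst-case statement with unoptimized constants, and it does not contradict the experiments of [1]. It does not cover adaptive exploration, multi-step targets, or weights and margins chosen separately for each example. Per-example margins were suggested in [1], and they remain a possible way around the bound.

---

# Supplementary Material

## A Proof of Theorem 1

Let $\bar M=2\cdot10^{-5}\zeta m/K$. Call a block *hard* if its data satisfy the following conditions, none of which involves the algorithm.

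1. Thin pairs have $\bar N\le N(z)\le2\bar N$, and thick pairs have $N(z)\ge16\bar N$.
2. The mean observed reward of *go* at the isolated frequent probe is at least $-\frac12+4\varepsilon$.
3. Rare probes have no demonstrations.
4. Each frequent probe has at most $\bar M$ demonstrations. Each source has at least $32\bar M/\zeta$, and the fraction of them that are wrong is within $\zeta/2$ of $\eta_\omega$.

**Lemma 4.** *Each block is hard with probability at least $c$.*

*Proof.* The expected counts in condition 1 are $1.5\bar N$ and $24\bar N$. By Chebyshev's inequality, condition 1 has probability at least $1/2$ when $n/S$ is large. Given such counts, $4\varepsilon$ is at most one standard deviation of the mean in condition 2. By the central limit theorem, condition 2 then has probability at least $0.1$ for large $\bar N$.

Episodes visit at most six states, so the total discounted occupancy lies in $[1,6]$. Hence $\nu_{\rm E}\le\mu$ at probes and $\nu_{\rm E}\ge1/(336K)$ at sources. Condition 3 has probability at least $(1-5/m)^m\ge e^{-10}$. The expected count is at most $\bar M/2$ at a frequent probe and at least $64\bar M/\zeta$ at a source. By Chebyshev's inequality, condition 4 fails with probability at most $e^{-10}/2$ when $m/S$ is large. The independence of the two datasets completes the proof. □

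Call a decision state *correct* for $Q$ if its optimal action has strictly larger $Q$-value. We will show that every solution has an incorrect state in every hard block. **For contradiction, fix a hard block and a solution $Q$ for which all its decision states are correct.** Lemmas 5–7 are stated under this hypothesis.

**The demonstration loss.** Let $\sigma(t)=-\varphi'_+(t)\ge0$ and $s=\sigma(0)$. By convexity, the elements of $-\partial\varphi(t)$ are at least $\sigma(t_0)$ if $t<t_0$, and at most $\sigma(t_0)$ if $t>t_0$. If $s>0$, define
$$e_\varphi=\frac{\sigma(1/4)}{\sigma(1/4)+\sigma(-1/4)}.$$
Then there is a sign $\omega$ with
$$\omega(e_\varphi-\eta_\omega)\ge\zeta.\tag{3}$$
In case (a), this follows by comparing $e_\varphi$ with $\eta/2$. In case (b), it holds because $e_\varphi\in\{0,\frac12\}$. In case (c), it holds because $e_\varphi=\frac12$.

**The Bellman loss.** For $G\ge0$, let
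$$D(G)=\sup\{\delta\ge0:\ell'_-(\delta)\le G\}\in[0,\infty].$$
Then $D(0)=0$. Convexity and evenness give, for $v\in\partial\ell(\delta)$,
$$v\le G\Rightarrow\delta\le D(G),\qquad v\ge-G\Rightarrow\delta\ge-D(G),\qquad v>G\Rightarrow\delta\ge D(G).\tag{4}$$
From now on, put
$$F=\bar Ms/\bar N,\qquad G=\min\{F,\ell'_-(\theta)\},\qquad d=\min\{D(F),\theta\}.$$
We have $D(G)\ge d$, and $G>0$ whenever $s>0$. For a probe $y$, set $F_y=F$ if it is frequent and $F_y=0$ if it is rare.

**Optimality conditions.** The objective is a sum over components with disjoint variables. For a coupled solution we use only isolated probes and type C lanes. In these, every successor state has one action, so the component's objective is convex and does not depend on the choice of $V_Q$. For a frozen solution we use isolated probes and type F lanes. In these, $V_Q(x_k)=Q(x_k,\textit{next})$ because the sources are correct.

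In a component of sign $\omega$, write
$$q=\omega Q,\qquad b=\omega h_Q,\qquad\delta=q-b,\qquad\rho_z=\frac{N(z)}{N(z)+\lambda_h}.$$
Thus $b_z$ is $\rho_z$ times the empirical backup of $q$ under the listed rewards. The subdifferential sum and chain rules provide subgradients $v_z\in\partial\ell(\delta_z)$, together with subgradients of $\varphi$, that satisfy the first-order conditions. Put $u_z=N(z)v_z$. At each decision state that we use, with actions $a$ and $a'$, these conditions read
$$u_a=f-2\lambda q_a,\qquad u_{a'}=-f-2\lambda q_{a'}.\tag{5}$$
Here $-f$ is a subgradient of that state's demonstration term with respect to $q_a-q_{a'}$. No other terms appear, because either no transition enters the state or the targets are frozen.

**Lemma 5** (Probes)**.** *At a probe $y$,*
$$\min\{b_{\rm go},0\}-b_{\rm stop}\le2D(F_y).$$
*If $b_{\rm go}\le0$, then also $u_{\rm go}\ge-\bar NF_y$.*

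*Proof.* Write 1 for *stop* and 0 for *go*, and take $a=1$ in (5). For either sign, correctness means $q_1>q_0$. Each right demonstration contributes at most $s$ to $f$, and each wrong one at most 0. Hence $f\le\bar NF_y$.

If $q_0\le0$, then (5) gives $u_0\ge-\bar NF_y$. If $q_0>0\ge b_0$, then $\delta_0>0$ and $u_0>0$. This proves the second claim.

If $\delta_1\le\delta_0$, then $b_1>b_0$ and the first claim holds. Otherwise $v_1\ge v_0$, and
$$(N_1-N_0)v_1\le u_1-u_0=2f-2\lambda(q_1-q_0)\le2\bar NF_y.$$
Since $N_1-N_0\ge14\bar N$, we get $v_1\le F_y$, so $q_1\le b_1+D(F_y)$. Moreover, either $q_0>0$ or $v_0\ge-F_y$. In both cases $q_0\ge\min\{b_0,0\}-D(F_y)$. Now use $q_0<q_1$. □

Since $\rho_{\rm go}\le\rho_{\rm stop}$, Lemma 5 has the following consequence:
$$b_{\rm go}\ge\rho_{\rm go}\big(-\tfrac12+\beta\big)\text{ with }\beta\le\tfrac12\quad\Longrightarrow\quad\rho_{\rm stop}(\beta-g)\le2D(F_y).\tag{6}$$

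**Lemma 6** (Sources)**.** *Suppose $s>0$ and $\omega$ satisfies (3). At a source of sign $\omega$, if $q_{\rm next}<-0.4$, then $u_{\rm next}\ge16\bar NG$.*

*Proof.* Take $a=\textit{next}$ in (5). As $q_{\rm next}<0$, it suffices to show $f\ge16\bar NG$. Let $t=\omega(q_{\rm next}-q_{\rm exit})$. A right demonstration contributes an element of $-\omega\,\partial\varphi(t)$ to $f$. A wrong one contributes an element of $\omega\,\partial\varphi(-t)$.

Suppose first that $q_{\rm next}-q_{\rm exit}<\omega/4$. Then $t<1/4$ if $\omega=1$, and $t>1/4$ if $\omega=-1$. Let the source have $M$ demonstrations, of which a fraction $\hat e$ are wrong. For both signs,
$$f\ge M\omega\big[(1-\hat e)\sigma(\tfrac14)-\hat e\,\sigma(-\tfrac14)\big]=M\big[\sigma(\tfrac14)+\sigma(-\tfrac14)\big]\,\omega(e_\varphi-\hat e).$$
By (3), condition 4 and $\sigma(-\frac14)\ge s$, this is at least $Ms\zeta/2\ge16\bar NF$.

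Otherwise $q_{\rm exit}<-0.4-\omega/4<0$. Since $b_{\rm exit}\ge-0.3-\omega/4$, we have $\delta_{\rm exit}<-0.1<-\theta$. The pair is thick, so (5) gives $f\ge-u_{\rm exit}\ge16\bar N\ell'_-(\theta)$. □

**Lemma 7** (Lanes)**.** *Suppose $s>0$, $\omega$ satisfies (3), and $\rho_z\ge0.99$ throughout the block. Take a lane of sign $\omega$, of type C if $Q$ is coupled and of type F if $Q$ is frozen. If its probe has $F_y\le G$, then*
$$3d-g\le2D(F_y).$$

*Proof.* Index the pair $(x_k,\textit{next})$ by $k$. Let $B_k=q_k+\frac12$ be its bias, and put $B_6=0$. Then $b_k=\rho_k(-\frac12+\gamma B_{k+1})$, so
$$B_k=\delta_k+\frac{1-\rho_k}2+\gamma\rho_kB_{k+1},\qquad\gamma\rho_k\ge0.89.\tag{7}$$
We claim that $B_1\ge4d$. Since $b_{\rm go}=\rho_{\rm go}(-\frac12+\gamma B_1)$, the lemma then follows from (6) with $\beta=3.6d$. Note that $\sum_{j=0}^40.89^j>4$.

*Frozen solutions.* Let $1\le k\le5$. If $B_k<0.1$, Lemma 6 and $N_k\le2\bar N$ give $v_k\ge8G>G$, so $\delta_k\ge d$ by (4). Otherwise $B_k\ge0.1\ge5d$. Backward induction in (7) gives $B_k\ge d\sum_{j=0}^{5-k}0.89^j$, which proves the claim.

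*Coupled solutions.* Suppose that $B_1<4d$, so that $B_1<0.008$. We first show that $u_0\ge16\bar NG$. If $B_0<0.1$, this is Lemma 6. Otherwise (7) gives $\delta_0\ge0.1-0.005-0.008>\theta$. Then $v_0\ge G$, and pair 0 is thick.

Also $b_{\rm go}<0$, so $u_{\rm go}\ge-\bar NG$ by Lemma 5. The first-order conditions at the one-action states are
$$u_1=\gamma\rho_0u_0+\gamma\rho_{\rm go}u_{\rm go}-2\lambda q_1,\qquad u_{k+1}=\gamma\rho_ku_k-2\lambda q_{k+1}\quad(1\le k\le4).$$
We show by induction that, for $1\le k\le5$,
$$u_k\ge13(0.89)^{k-1}\bar NG\qquad\text{and}\qquad B_k\le0.008\,(0.89)^{1-k}.$$
For $k=1$, use $q_1<0$ and $0.89\cdot16-1>13$. If the bounds hold at $k$, then $v_k\ge u_k/(2\bar N)>G$, so $\delta_k\ge d\ge0$. For $k\le4$, (7) then gives the bound on $B_{k+1}$. In particular $q_{k+1}<0$, which gives the bound on $u_{k+1}$.

Thus $\delta_k\ge d$ for all $1\le k\le5$. By (7), $B_1\ge4d$, a contradiction. □

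*Proof of Theorem 1.* We examine four probes of the block in turn.

*The isolated rare probe.* Lemma 5 gives $-\rho_{\rm go}/2\le\rho_{\rm stop}(-\frac12+\theta)$. With $r=\lambda_h/\bar N$, this implies
$$0.996\le\frac{\rho_{\rm go}}{\rho_{\rm stop}}\le\frac{1+r/16}{1+r/2}.$$
Hence $r<0.01$, and $\rho_z\ge0.99$ throughout the block.

*The isolated frequent probe.* Condition 2 and (6) with $\beta=4\varepsilon$ give $2.97\varepsilon\le2D(F)$. Therefore
$$D(F)>\varepsilon.\tag{8}$$
In particular $F>0$, so $s>0$. Fix a sign satisfying (3) and the lane type matching $Q$.

*The lane with a rare probe.* Lemma 7 gives $3d\le\theta$. Hence $d=D(F)<\theta$. It follows that $\ell'_-(\theta)>F$, so $G=F$.

*The lane with a frequent probe.* Lemma 7 now applies and gives $3D(F)-\varepsilon\le2D(F)$. As $D(F)$ is finite, this contradicts (8).

So every solution has an incorrect state in every hard block. At such a state $x$, the output policy errs with probability at least $1/2$, and $V^*(x)-V^\pi(x)$ is at least half the action gap. In the original units, each hard block therefore contributes at least
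$$\frac{\Delta_0}2\min\Big\{\frac\theta m,\ \frac{10^{-5}\zeta\varepsilon}K,\ \frac{0.05}{56K}\Big\}\ge\frac cK\min\Big\{\sqrt{\frac Sn},\ \Delta_0\frac Sm\Big\}$$
to the loss of every solution. By Lemma 4, the expected number of hard blocks is at least $cK$. □

## B Proof of Theorem 2

Fix $p\ge2$ with $\gamma2^{1/p}<1$, and let $\|\cdot\|_p$ be the $L_p$ norm over the data. We use two facts.

First, a path with $t$ action choices is at most $2^t$ times as likely under any policy as under the uniform policy. So in any MDP with at most two actions per state, a nonnegative function $Y$ of such a path satisfies
$$\mathbb E^\pi Y\le2^{t/p}\big(\mathbb E^{\rm unif}Y^p\big)^{1/p}.\tag{9}$$

Second, let $\mu^*$ be the discounted occupancy of $\pi^*$. The performance difference identity [13] states that $L(\pi)=\sum_x\mu^*(x)\big(Q^\pi(x,\pi^*(x))-V^\pi(x)\big)$. Hence
$$L(\pi)\le\frac1{1-\gamma}\sum_x\nu_{\rm E}(x)\,\mathbf 1\{\pi(x)\ne\pi^*(x)\}\big(V^*(x)-V^\pi(x)\big),\tag{10}$$
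where a randomized choice counts as different from $\pi^*(x)$.

Let $\hat T$ be the empirical Bellman optimality operator, and put $\xi=\hat TQ^*-Q^*$. Let $\mathcal E$ be the event that $N(z)\ge n/(64S)$ for all $z$. The Chernoff bound and A3 give $\mathbb P(\mathcal E^c)\le2Se^{-n/(256S)}\le C\tau^p$.

**Lemma 8.** *For every pair $z$, $\|\hat Q(z)-Q^*(z)\|_p\le C\tau$.*

*Proof.* Let $\pi'$ choose, at each state, an action maximizing $|\hat Q-Q^*|$. Then $|\hat Q-Q^*|\le|\xi|+\gamma\hat P^{\pi'}|\hat Q-Q^*|$. Let $H_t(z')$ be the probability that the uniform policy, started at $z$ in the empirical MDP, visits $z'$ by time $t$. Iterating and using (9),
$$|\hat Q(z)-Q^*(z)|\le\sum_{t\ge0}(\gamma2^{1/p})^t\Big(\sum_{z'}H_t(z')|\xi(z')|^p\Big)^{1/p}.$$
Condition on counts satisfying $\mathcal E$. The hitting probability $H_t(z')$ does not depend on the samples drawn at $z'$, so it is independent of $\xi(z')$. The latter is an average of at least $n/(64S)$ independent, bounded, centred variables. Its $p$-th absolute moment is therefore at most $C\tau^p$.

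Since $\sum_{z'}H_t(z')\le t+1$, Minkowski's inequality proves the bound on $\mathcal E$. On $\mathcal E^c$ the error is at most $2/(1-\gamma)$. □

*Proof of Theorem 2.* At a decision state $x$, let $m_x=m\nu_{\rm E}(x)$. Let $W_x$ be the number of right demonstrations minus the number of wrong ones. Since $\eta(x)\le1/4$,
$$\mathbb E\,3^{-W_x/2}\le\Big(1-\big(1-\tfrac{\sqrt3}2\big)\nu_{\rm E}(x)\Big)^m\le e^{-m_x/8}.\tag{11}$$
Put $E_x=\sum_a|\hat Q(x,a)-Q^*(x,a)|$ and $\Gamma(x)=V^*(x)-Q^*(x,\hat\pi(x))$. If $\hat\pi(x)\ne\pi^*(x)$, then (2) gives
$$0\le\Gamma(x)\le E_x-\tau W_x.\tag{12}$$

By (11), the negative part of $W_x$ has bounded moments. So Lemma 8 and (12) give $\|\Gamma(x)\|_p\le C\tau$ at every state. Now apply (9) in the true MDP to
$$V^*(x)-V^{\hat\pi}(x)=\sum_t\gamma^t\,\mathbb E_x^{\hat\pi}\Gamma(X_t).$$
The law of the uniform policy does not depend on the data, so $\|V^*(x)-V^{\hat\pi}(x)\|_p\le C\tau$.

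For $m_x>0$, (11), (12) and Markov's inequality also give
$$\mathbb P\big(\hat\pi(x)\ne\pi^*(x)\big)\le\mathbb P\Big(W_x\le\frac{m_x}{10}\Big)+\mathbb P\Big(E_x\ge\frac{\tau m_x}{10}\Big)\le e^{-m_x/15}+\frac C{m_x^2}\le\frac{C'}{m_x^2}.$$
By the Cauchy–Schwarz inequality, each state contributes at most $C\nu_{\rm E}(x)\tau/m_x=C\tau/m$ to the expectation of (10). This proves the upper bound.

For the lower bound, take $S$ decision states at which both actions terminate. Let $\nu_{\rm RL}$ be uniform, and let $\mu(x)=1/m$ at $S-1$ of the states. At each state one action pays 0. The other pays $\pm1$, with mean $\tau/4$ or $-\tau/4$ according to an independent fair sign. The expert is perfect.

Compare two instances that differ only in the sign at one state of mass $1/m$. The laws of $\mathcal D_{\rm RL}$ have Kullback–Leibler divergence at most $\frac n{2S}\cdot3(\tau/4)^2=\frac3{32}$. By Pinsker's inequality, their overlap (one minus the total variation distance) is at least $1/2$. The laws of $\mathcal D_{\rm E}$ have overlap at least $(1-1/m)^m\ge1/4$.

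The joint overlap is thus at least $1/8$. Averaged over the signs, any algorithm errs at this state with probability at least $1/16$. Its average loss is at least $(S-1)\tau/(64m)$. □

## C Proof of Theorem 3

We exhibit three coupled solutions, all with $\lambda_h=0$ and $\varphi(t)=\alpha[\Delta_0-t]_+$.

*Transitions only.* Take $\ell(t)=t^2$, $\alpha=\lambda=0$, and $\pi$ optimal in the empirical MDP. Then $\hat Q$ has objective value zero, so it is a solution. Its greedy actions at $x$ have gap at most $E_x$. Lemma 8 and (9) give expected loss at most $C\tau$, as in Section B.

*Majority vote.* Take $\ell(t)=t^2$, $\lambda=1$, any $\pi$, and $\alpha\Delta_0>9n+S$. Consider the table equal to $\Delta_0$ on one most demonstrated action at each state and to 0 elsewhere. It minimizes the hinge term, and its other terms total at most $9n+S$.

A table that fails to strictly prefer a strict majority action pays at least $\alpha\Delta_0$ more in the hinge term. So the solution follows every strict majority. By (11), $\mathbb P(W_x\le0)\le e^{-m_x/8}$. By (10), the expected loss is at most $C\sum_x\nu_{\rm E}(x)e^{-m_x/8}\le CS/m$.

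*Perfect expert.* Let $U$ be the $\nu_{\rm E}$-mass of the states without demonstrations. It is independent of $\mathcal D_{\rm RL}$, and $\mathbb EU\le S/m$.

On $\mathcal E$, put $\kappa=\Delta_0+\max_z|\xi(z)|$. Take $\ell(t)=|t/\kappa|^k$ with $2^k>n$, together with $\lambda=0$, $\alpha\Delta_0>n$ and $V_Q=\max_aQ$. A minimizer exists, because $\|Q-\hat TQ\|_\infty\ge(1-\gamma)\|Q-\hat Q\|_\infty$ makes the objective coercive.

The table $Q^*(x,a)-\Delta_0\mathbf 1\{a\ne\pi^*(x)\}$ has zero hinge loss and residuals at most $\kappa$ in absolute value. Its objective is therefore at most $n$. Hence a minimizer $Q$ is correct at every demonstrated decision state and satisfies $\|Q-\hat TQ\|_\infty\le2\kappa$.

By contraction, $\|Q-Q^*\|_\infty\le3\kappa/(1-\gamma)$. Its greedy policy then has $\|V^*-V^\pi\|_\infty\le6\kappa/(1-\gamma)^2$, and (10) bounds the loss by $C\kappa U$. On $\mathcal E^c$, the majority vote solution has loss at most $CU$.

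Finally, Hoeffding's inequality and a union bound give $\mathbb E[\kappa\mathbf 1_{\mathcal E}]\le\Delta_0+C\tau\sqrt{\log S}$. Together with $\mathbb P(\mathcal E^c)\le C\tau$, this proves the claim. □
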